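# Higher-Order Orthogonal Iteration Has No Computable Iteration Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that higher-order orthogonal iteration (HOOI), the standard method for refining a Tucker decomposition, can simulate any computation. For every order $N\ge 3$ and every $\varepsilon>0$, we encode a counter machine and its input in an integer tensor. Started from the higher-order singular value decomposition (HOSVD), HOOI has approximation ratio at least $N/(1+\varepsilon)$ while the machine runs, and at most $1+\varepsilon$ once it halts. Consequently, every computable stopping rule can lose a factor of $N/(1+\varepsilon)$ against the limiting error of HOOI, and no algorithm approximates that error within a factor smaller than $N$. Both bounds are tight, and both hold for tensors of one fixed shape. We extend the simulation to random initialization when one mode is uncompressed. We also give an exponential lower bound that survives perturbations of the nonzero entries and has inverse-polynomial singular value gaps.

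## 1 Introduction

A Tucker decomposition compresses a tensor $\mathcal X\in\mathbb R^{I_1\times\cdots\times I_N}$ by keeping a subspace of dimension $R_n$ in each mode $n$. For a multilinear rank $\mathbf r=(R_1,\dots,R_N)$, the optimal reconstruction error is

$$L(\mathcal X,\mathbf r)=\min_{P_1,\dots,P_N}\ \|\mathcal X-\mathcal X\times_1P_1\times_2\cdots\times_NP_N\|_{\mathrm F}^2,$$

where $P_n$ ranges over the orthogonal projectors of rank $R_n$.

The usual algorithm has two stages. It first computes the HOSVD (De Lathauwer et al., 2000a) or its sequentially truncated variant, ST-HOSVD (Vannieuwenhoven et al., 2012). It then runs HOOI (De Lathauwer et al., 2000b), which sweeps through the modes and optimizes one subspace at a time.

Let $\mathrm{err}_k$ be the squared error after $k$ sweeps, and let $\mathrm{err}_\infty$ be its limit. A sweep never increases the error, so the guarantees for the first stage give the following.

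**Theorem 1.1 (known upper bound).** *If HOOI is initialized by HOSVD or ST-HOSVD, then for every $k$,*

$$L(\mathcal X,\mathbf r)\le \mathrm{err}_\infty\le \mathrm{err}_k\le N\cdot L(\mathcal X,\mathbf r).$$

*If $R_N=I_N$, the factor $N$ can be replaced by $N-1$.*

Zhang and Xia (2018) named two poorly understood aspects of this procedure: its error and the number of iterations it needs. Fahrbach and Ghadiri (2025) took this remark as their motivation and settled the worst-case error. They constructed a tensor on which HOOI has ratio at least $N/(1+\varepsilon)$.

On their tensor the HOSVD is a fixed point, so one sweep reveals that further work is useless. The question about iterations remains. If HOOI is going to reach a nearly optimal decomposition, how long must one wait for it?

### 1.1 Our Contribution

We show that the waiting time has no computable bound, and that the whole factor $N$ is at stake. All results concern HOOI in exact arithmetic. For a two-counter machine with input $w$, let $T(w)\in\mathbb N\cup\{\infty\}$ be the halting time.

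**Theorem 1.2 (HOOI simulates every machine).** *Fix $N\ge3$, $\varepsilon>0$, and a two-counter machine. There are a shape $I_1\times\cdots\times I_N$, a rank $\mathbf r$, and an algorithm that maps each input $w$ to an integer tensor $\mathcal X$ of this shape and an integer $\Delta>0$, such that*

$$\Delta\le L(\mathcal X,\mathbf r)\le(1+\varepsilon)\Delta$$

*and HOOI, initialized by HOSVD or ST-HOSVD, satisfies*

$$\mathrm{err}_k\ge N\Delta\quad\text{for }k\le 2T(w),\qquad \mathrm{err}_k\le(1+\varepsilon)\Delta\quad\text{for }k>2T(w).$$

*Every dominant singular subspace computed through sweep $2T(w)+1$ is unique, so these conclusions do not depend on tie-breaking.*

**Corollary 1.3 (tight bounds for stopping and prediction).** *For every $N\ge3$ and $\varepsilon>0$, there are a fixed shape and rank for which the following hold on integer tensors.*

1. *For every computable function $k(\cdot)$, some tensor $\mathcal X$ satisfies $0<\mathrm{err}_\infty\le(1+\varepsilon)L(\mathcal X,\mathbf r)$ and*
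$$\mathrm{err}_{k(\mathcal X)}\ge\frac{N}{1+\varepsilon}\cdot\mathrm{err}_\infty .$$
2. *If $c<N/(1+\varepsilon)$, no algorithm returns, for every $\mathcal X$, a number between $\mathrm{err}_\infty$ and $c\cdot\mathrm{err}_\infty$.*

The function $k(\cdot)$ may read the entire tensor and inspect the iterates. It therefore covers every algorithmic stopping rule that always stops. By Theorem 1.1, stopping before the first sweep achieves the factor $N$ in both parts. In contrast, $L(\mathcal X,\mathbf r)$ is computable to any accuracy by exhaustive search. Predicting HOOI is thus strictly harder than solving the problem it was designed for.

Random restarts are a common remedy for a poor initialization. Our next result shows that they can fail as well. We prove it when the last mode is uncompressed, where the factor to match is $N-1$.

**Theorem 1.4 (random initialization).** *Fix $N\ge3$, $\varepsilon>0$, and a two-counter machine. Given $w$ and an integer $q\ge1$, one can compute an integer tensor $\mathcal X$, a rank $\mathbf r$ with $R_N=I_N$, and $\Delta>0$ with $\Delta\le L(\mathcal X,\mathbf r)\le(1+\varepsilon)\Delta$, such that the following holds. With probability at least $1-2^{-q}$ over independent, uniformly random initial subspaces,*

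$$\mathrm{err}_k\ge(N-1)\Delta\quad\text{for }k\le2T(w)+1,\qquad \mathrm{err}_k\le(1+\varepsilon)\Delta\quad\text{for }k>2T(w)+1.$$

*For fixed $w$, the tensor has $\mathrm{poly}(q)$ entries.*

These constructions rely on exact relations among the entries, and their singular value gaps tend to zero as the computation proceeds. An exponential lower bound holds without either feature.

**Theorem 1.5 (perturbed tensors).** *Fix $N\ge3$ and $\varepsilon>0$. For every integer $q\ge1$, there are an integer tensor $\mathcal X$ with dimensions and entries bounded by $\mathrm{poly}(q)$, a rank $\mathbf r$, and $\rho\ge1/\mathrm{poly}(q)$ with the following property. Let $\widetilde{\mathcal X}$ be obtained by multiplying each entry of $\mathcal X$ by an arbitrary number in $[1-\rho,1+\rho]$. Then HOOI on $\widetilde{\mathcal X}$, initialized by HOSVD, satisfies*

$$\mathrm{err}_{2^q}\ge\frac N{1+\varepsilon}\,L(\widetilde{\mathcal X},\mathbf r)>0\qquad\text{and}\qquad \mathrm{err}_\infty\le(1+\varepsilon)\,L(\widetilde{\mathcal X},\mathbf r).$$

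*Every SVD in the first $2^q$ sweeps has $\sigma_{R_n}^2-\sigma_{R_n+1}^2\ge\|\widetilde{\mathcal X}\|_{\mathrm F}^2/\mathrm{poly}(q)$.*

### 1.2 Related Work

Alternating methods for Tucker decomposition go back to Kroonenberg and de Leeuw (1980). Uschmajew (2015) proved convergence for rank $(1,\dots,1)$. For general ranks, Xu (2018) proved that the subspaces converge if some accumulation point has a singular value gap in every mode. Li, Wang, and Yang (2026) gave an analysis under gap conditions that also covers complex tensors. Explicit iteration bounds are known for a strong low-rank signal plus noise (Zhang and Xia, 2018; Luo et al., 2021). We know of no earlier superpolynomial lower bound on the time HOOI takes to achieve a constant-factor improvement. Hardness of the optimization problem (Hillar and Lim, 2013) gives no such bound, since HOOI need not find the optimum.

The closest work is Fahrbach and Ghadiri (2025). We take from it the source of the factor $N$: one *top* entry competes with $N$ *bottom* entries, one in each mode. Our contribution is a mechanism by which a computation inside HOOI decides this competition.

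For comparison, Lloyd's $k$-means method can take exponentially many iterations (Vattani, 2011), and predicting its output is PSPACE-complete (Roughgarden and Wang, 2016). That method has finitely many states, so its outcome is decidable.

Encoding machines by piecewise affine maps is classical (Koiran et al., 1994). Our intermediate model resembles an analog Hopfield network. Šíma et al. (2000) showed that such networks are Turing universal when supplied with an external clock. HOOI has no external input, so our network generates its own clock. The proof of Theorem 1.5 adapts the idea of Du et al. (2017), who slowed gradient descent with a chain of saddle points.

## 2 Preliminaries

### 2.1 Notation

We use the mode-$n$ product $\times_n$ and the unfolding $X_{(n)}$ as in Kolda and Bader (2009). All projectors are orthogonal. We write $A\preceq B$ if $B-A$ is positive semidefinite, and $\mathbb 1[\cdot]$ for an indicator. Decreasing $\varepsilon$ strengthens all of our claims, so we assume that $\varepsilon\in(0,1)$ is rational.

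### 2.2 HOSVD, ST-HOSVD, and HOOI

A *state* is a tuple of projectors $(P_1,\dots,P_N)$. Its mode-$n$ *Gram matrix* is $M_n=Y_{(n)}Y_{(n)}^\top$, where $\mathcal Y$ is obtained from $\mathcal X$ by applying $P_m$ in every mode $m\ne n$. If $\mathcal X=\sum_\alpha x^1_\alpha\otimes\cdots\otimes x^N_\alpha$, then

$$M_n=\sum_{\alpha,\alpha'}\Big(\prod_{m\ne n}\langle x^m_\alpha,P_mx^m_{\alpha'}\rangle\Big)\,x^n_\alpha (x^n_{\alpha'})^\top. \tag{1}$$

*Updating* mode $n$ replaces $P_n$ by the projector onto the span of $R_n$ top eigenvectors of $M_n$. A *sweep* of HOOI updates modes $1,\dots,N$ in order. HOSVD computes each $P_n$ by an update from the state $(I,\dots,I)$, and ST-HOSVD is one sweep from that state. Scaling $\mathcal X$ does not change any of these projectors.

### 2.3 Counter Machines

A two-counter machine has a finite program and two counters with values in $\mathbb N$. Its input is the initial value of the counters. An instruction increments a counter, or tests a counter and decrements it if it is positive, or halts. There is a fixed machine for which it is undecidable whether $T(w)<\infty$ (Minsky, 1967).

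We use the following standard encoding, proved in Appendix A.

**Lemma 2.1.** *For every two-counter machine, there are vectors $c_0,\dots,c_J,d_1,\dots,d_J\in\mathbb Z^D$ and a computable map $w\mapsto x^{(0)}\in\mathbb Z^D$ such that the sequence*

$$x^{(\nu+1)}=x^{(\nu)}+\sum_{j=1}^J\mathbb 1\big[\langle c_j,x^{(\nu)}\rangle>\tfrac12\big]\,d_j$$

*first satisfies $\langle c_0,x^{(\nu)}\rangle>\frac12$ at $\nu=T(w)$.*

### 2.4 Rotor Networks

We pass from machines to tensors through the following model.

**Definition 2.2 (network).** A *network* has two sides, each containing finitely many *rotors*. A rotor $u$ has an angle $\theta_u\in(-\pi/2,\pi/2)$, a *slope* $\tan\theta_u$, and two variables

$$s_u=\sin\theta_u,\qquad\psi_u=1-\cos\theta_u .$$

Side 1 also has binary variables $\beta_1,\dots,\beta_J$, called *switches*, and a binary variable $\beta_0$, called the *alarm*.

The *objective* $E$ is a rational polynomial that is affine in the variables of either side when those of the other side are fixed. Its *fields* are

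$$f_u=\frac{\partial E}{\partial s_u},\qquad g_u=-\frac{\partial E}{\partial\psi_u},\qquad\varphi_j=\frac{\partial E}{\partial\beta_j}.$$

We call $f_u$ the *drive* and $g_u$ the *stiffness* of $u$. The fields of one side depend only on the other side.

An *update* of a side sets $\tan\theta_u=f_u/g_u$ for each of its rotors. On side 1, it also sets $\beta_j=\mathbb 1[\varphi_j>0]$ for $0\le j\le J$. The update is *regular* if all the fields it uses satisfy $g_u\ge1/10$ and $\varphi_j\ne0$.

Each rotor has a rational *seed* $\zeta_u$. The *seed fields* are $f_u=\zeta_u$, $g_u=1$, and $\varphi_j=-1$.

**Example.** Let $E=-\psi_u-\psi_v+s_u\psi_v$. The rotor $u$ has drive $\psi_v\approx\theta_v^2/2$. The rotor $v$ has no drive, and $u$ only changes its stiffness to $1-s_u$. Thus a small signal passes from $v$ to $u$, is squared on the way, and does not return.

## 3 Lower Bounding the Number of Iterations

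### 3.1 Tensor Construction

We first encode an arbitrary network in a tensor.

**Definition 3.1 (tensor of a network).** Let $S_n$ be the number of rotors and switches on side $n$, and let $S=S_1+S_2$. Put

$$\omega=(1+\varepsilon/8)^2,\qquad K=\lceil(8S+2)/\varepsilon\rceil .$$

Let $Q\ge K$ be an integer. Outside Section 4.1 we take $Q=K$.

*Coordinates.* For $n<N$, the space $V_n$ has an orthonormal basis consisting of:

- the *anchors* $p,p',p_1,\dots,p_Q$;
- the vectors $a_1,\dots,a_K$ and $b_1,\dots,b_K$;
- if $n\le2$, a *starter* $z$ and, for each rotor or switch on side $n$, two vectors spanning its *cell*.

Let $\Lambda_n,A_n,B_n,C_n,O_n$ be the projectors onto the spans of the anchors, the $a_\kappa$, the $b_\kappa$, all cells, and the rotor cells, respectively.

*Variables.* Assign a matrix $\hat v$ to each variable $v$, and to the constant $1$ on each side:

$$\hat1=pp^\top,\qquad \hat s_u=\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad \hat\psi_u=\begin{bmatrix}0&0\\0&2\end{bmatrix},$$

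$$\hat\beta_0=pp^\top-\frac{A_1}K,\qquad \hat\beta_j=\frac12pp^\top+\frac12\begin{bmatrix}-1&0\\0&1\end{bmatrix}\quad(j\ge1).$$

Each $2\times2$ matrix acts on the corresponding cell and is zero elsewhere. The *value* of a variable $v$ of side $n$ in a state is $\operatorname{tr}(P_n\hat v)$.

Every monomial of $E$ is a product $vv'$ with one factor, possibly $1$, from each side. Replacing it by $\hat v\otimes\hat v'$ gives a matrix $\hat E$ on $V_1\otimes V_2$. For $n\le2$, let $F_n=\sum_v t_v\hat v$, summed over the variables of side $n$. Here $t_v$ is the value of $\partial E/\partial v$ prescribed by the seed fields, minus its value when $P_{3-n}=I$. Set

$$G=\hat E+\tfrac1{10}\big(O_1\otimes pp^\top+pp^\top\otimes O_2\big)+F_1\otimes zz^\top+zz^\top\otimes F_2 .$$

*Weights.* Let

$$\Pi_1=pp^\top+zz^\top+A_1+B_1+C_1,\qquad \Pi_2=pp^\top+zz^\top+C_2,\qquad \mu=\frac{\varepsilon}{20\operatorname{tr}\Pi_1\operatorname{tr}\Pi_2}.$$

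Let $\delta=\mu/\lceil1+\|G\|_\infty\rceil$, where $\|G\|_\infty$ is the largest absolute row sum. Define

$$\Gamma=\mu\,\Pi_1\otimes\Pi_2+\delta G,$$

$$U_1=\omega(B_1+C_1),\qquad U_2=B_2+\big(1-\mu(1+K+S_1)\big)C_2,\qquad U_n=B_n\quad(2<n<N).$$

For a matrix $F$ acting on some of $V_1,\dots,V_{N-1}$, let $[F]$ be its tensor product with $pp^\top$ on each of the others. Define $[F]'$ in the same way using $p'$. Put

$$H=[\Gamma]+\sum_{n<N}\big([U_n]+4[\Lambda_n]'\big),$$

and write $H=\sum_\tau x_\tau x_\tau^\top$ as described below.

*The tensor.* Mode $N$ has basis vectors $a_1,\dots,a_K,b_1,\dots,b_K$ and one anchor $e_\tau$ for each $\tau$. Let

$$\mathcal X^\circ=\sum_\tau x_\tau\otimes e_\tau+\sum_{\kappa=1}^K\Big(\sqrt\omega\;a_\kappa^{\otimes N}+p_\kappa\otimes p^{\otimes(N-2)}\otimes b_\kappa\Big).$$

Finally, add the $e_\tau$ as new anchors to every mode $n<N$, and set

$$\mathcal X=\mathcal X^\circ+2\sum_\tau e_\tau^{\otimes N}.$$

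The rank is $R_n=I_n-K-S_n-1$ for $n\le2$, and $R_n=I_n-K$ for $n\ge3$.

**Factoring $H$.** The matrix $G$ is supported on the range of $\Pi_1\otimes\Pi_2$. By the choice of $\delta$, the matrix $\Gamma$ is diagonally dominant with nonnegative diagonal, and $\operatorname{tr}\Gamma\le\varepsilon/10$. The other terms of $H$ are nonnegative and diagonal. Hence, with $\mathbf e_i$ running over the basis tensors,

$$H=\sum_{i<j}|H_{ij}|\,(\mathbf e_i\pm\mathbf e_j)(\mathbf e_i\pm\mathbf e_j)^\top+\sum_i\Big(H_{ii}-\sum_{j\ne i}|H_{ij}|\Big)\mathbf e_i\mathbf e_i^\top, \tag{2}$$

where the sign is that of $H_{ij}$ and all weights are nonnegative.

Let $Z$ be a common denominator of these weights and $\sqrt\omega$. Write $Z^2$ times each weight as a sum of four integer squares. This gives four vectors $x_\tau$, possibly zero, for each term of (2). The tensor $Z\mathcal X$ is then integral, and its shape does not depend on the seeds.

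**Key idea.** The vectors $a_\kappa$ and $b_\kappa$ carry $K$ copies of the Fahrbach–Ghadiri competition. Keeping the $a_\kappa$ in every mode costs about $NK$, while keeping the $b_\kappa$ costs about $K$. In mode 1 we balance the two options exactly, so an arbitrarily weak signal from the network decides between them. All cells have their eigenvalues on either side of this same level. HOOI therefore keeps one direction from each cell, and that direction is the state of a rotor or switch. The cells cost only $O(S)$, which is small compared with $K$.

### 3.2 HOOI Analysis

Call $P_n$ *structured* if it is the direct sum of the identity on the anchors, zero on the starter, a rank-one projector on each cell, and a rank-$K$ projector on the range of $A_n+B_n$. A state of structured projectors is *high* if this last summand is $A_n$ for every $n$. It is *low* if the summand is $B_n$ for every $n$.

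In a rotor cell, the line through $(\cos\frac\theta2,\sin\frac\theta2)$ gives the values $s=\sin\theta$ and $\psi=1-\cos\theta$. In a switch cell, the two coordinate lines give the values $0$ and $1$. The alarm has value $0$ if $P_1$ keeps $A_1$, and value $1$ if it keeps $B_1$.

**Lemma 3.2.** *Suppose each $P_m$ with $m\ne n$ is structured or equal to $I$. Let $W$ be the $K\times K$ matrix with entries $\prod_{m\ne n}\langle a_\kappa,P_ma_{\kappa'}\rangle$, so that $0\preceq W\preceq I$. Then $M_n$ is block diagonal, with the following blocks for some level $\lambda\in[1,2)$.*

| Coordinates | Block of $M_n$ |
|---|---|
| anchors | $\succeq4I$ |
| starter | at most $1/10$ |
| cell of rotor $u$ | $\lambda I+\delta\begin{bmatrix}1/10&f_u\\ f_u&1/10-2g_u\end{bmatrix}$ |
| cell of switch $j$ | $\lambda I+\frac12\delta\varphi_j\operatorname{diag}(-1,1)$ |
| $a_1,\dots,a_K$ | $(\lambda-\delta\varphi_0/K)I-\omega(I-W)$ if $n=1$, and $\omega W$ otherwise |
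| $b_1,\dots,b_K$ | $\lambda I$ if $n=1$, and $I$ otherwise |

*For $n\le2$, the fields are evaluated at the values given by $P_{3-n}$ if it is structured. They are the seed fields if $P_{3-n}=I$. For $n\ge2$ we have $\lambda=1$, except when $n=2$ and $P_1=I$, in which case $1\le\lambda\le1+\varepsilon/20<\omega$.*

*Proof.* The matrix $W$ is a compression of the projector $\bigotimes_{m\ne n}P_m$, which gives its bounds.

Let $n<N$. Since $N\ge3$, there is a mode $m\notin\{n,N\}$, and $P_m$ fixes every anchor. By (1), the cross terms between $x_\tau\otimes e_\tau$ and $e_\tau^{\otimes N}$ vanish. So do those between $a_\kappa^{\otimes N}$ and $p_{\kappa'}\otimes p^{\otimes(N-2)}\otimes b_{\kappa'}$. Also $P_Ne_\tau=e_\tau$, so the slice indexed by $e_\tau$ has no cross term with any other slice.

Thus $M_n$ is the sum of four matrices:

- the partial trace of $H$ against the $P_m$ with $m\notin\{n,N\}$;
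- the matrix $\omega W$ on the $a_\kappa$;
- the matrix $4I$ on the $e_\tau$;
- a positive semidefinite matrix on the other anchors.

In the partial trace, $[U_n]+4[\Lambda_n]'$ contributes $U_n+4\Lambda_n$. The corresponding terms for other modes contribute nonnegative multiples of $pp^\top$ and $p'p'^\top$. The term $[\Gamma]$ contributes a positive semidefinite matrix of trace at most $1/10$. For $n\ge3$, this is a multiple of $pp^\top$.

For $n\le2$, the contribution of $[\Gamma]$ is, up to multiples of $pp^\top$ and $zz^\top$,

$$\mu\operatorname{tr}(P_{3-n}\Pi_{3-n})\,\Pi_n+\frac\delta{10}O_n+\delta\sum_v\Big(\frac{\partial E}{\partial v}+\langle z,P_{3-n}z\rangle\,t_v\Big)\hat v .$$

The factor $\langle z,P_{3-n}z\rangle$ is $0$ for a structured projector and $1$ for the identity. This gives the table, with

$$\lambda=\omega+\mu\operatorname{tr}(P_2\Pi_2)\quad(n=1),\qquad\lambda=1+\mu\big(\operatorname{tr}(P_1\Pi_1)-1-K-S_1\big)\quad(n=2).$$

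If $P_1$ is structured, then $\operatorname{tr}(P_1\Pi_1)=1+K+S_1$.

Finally, $M_N$ is the Gram matrix of the slices of $\mathcal X$ after projection in modes $1,\dots,N-1$. The projected slices indexed by the $a_\kappa$ lie in the range of $\bigotimes_{m<N}(A_m+B_m)$. Those indexed by the $b_\kappa$ equal $p_\kappa\otimes p^{\otimes(N-2)}$. The diagonal of $H$, and hence every $x_\tau$, vanishes on all these coordinates. The three groups of projected slices are therefore mutually orthogonal. Their Gram matrices are $\omega W$, $I$, and a matrix $\succeq4I$. ∎

**Lemma 3.3.** *HOSVD returns a high state in which every rotor has its seed as its slope and every $\beta_j$ is $0$.*

*Now consider a sweep from a high state or from $(I,\dots,I)$. It updates side 1 and then side 2 of the network, provided these updates are regular. From $(I,\dots,I)$, side 1 uses the seed fields. The resulting state is high if $\varphi_0<0$ and low if $\varphi_0>0$. All dominant subspaces in these statements are unique.*

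*Proof.* Apply Lemma 3.2. In a regular update, the diagonal entries of a rotor block show that it has one eigenvalue at least $\lambda+\delta/10$ and one at most $\lambda-\delta/10$. Up to a multiple of $I$, the block is

$$\delta\begin{bmatrix}g_u&f_u\\ f_u&-g_u\end{bmatrix}.$$

Its top eigenvector is $(\cos\frac\theta2,\sin\frac\theta2)$, where $\tan\theta=f_u/g_u$. A switch block also has one eigenvalue strictly on each side of $\lambda$, and its top eigenvector gives $\beta_j=\mathbb 1[\varphi_j>0]$. Note that $R_n$ equals $K$ plus the number of anchors and cells.

Suppose $W=I$ and, if $n=1$, that $\varphi_0<0$. The eigenvalues strictly above $\lambda$ are those of the anchors, those of the $a_\kappa$, and one from each cell. There are exactly $R_n$ of them. This proves the claims about HOSVD and about sweeps with $\varphi_0<0$.

Suppose instead that $\varphi_0>0$. In mode 1, the eigenvalues that are at least $\lambda$ are those of the anchors, those of the $b_\kappa$, and one from each cell. There are exactly $R_1$ of them, so $P_1$ keeps $B_1$. For the rest of the sweep $W=0$, and the same count shows that each $P_n$ keeps $B_n$. ∎

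**Lemma 3.4.** *Every high state has error at least $NK$, and every low state has error at most $(1+\varepsilon)K$. Moreover, $K\le L(\mathcal X,\mathbf r)\le(1+\varepsilon)K$.*

*Proof.* In either kind of state, the error is

$$\operatorname{tr}\big(H(I-P_1\otimes\cdots\otimes P_{N-1})\big)$$

plus the loss on the slices indexed by the $a_\kappa$ and $b_\kappa$.

A high state loses at least $K$ from each of the $N-1$ terms $[U_n]\succeq[B_n]$. It loses another $K$ on the slices indexed by the $b_\kappa$.

A low state loses $\omega K\le(1+\varepsilon/2)K$ on the slices indexed by the $a_\kappa$. Its only other losses are at most $4S$ from the cell parts of $[U_1]$ and $[U_2]$, and at most $1$ from $[\Gamma]$. Since $4S+1\le\varepsilon K/2$, the total is at most $(1+\varepsilon)K$. This also bounds $L(\mathcal X,\mathbf r)$ from above.

By the Eckart–Young theorem, $L(\mathcal X,\mathbf r)$ is at least the sum of the eigenvalues that HOSVD discards in mode 1. These include $K$ eigenvalues equal to $\lambda\ge1$. ∎

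### 3.3 Network Construction

We now build a network that runs the recursion of Lemma 2.1.

**Definition 3.5 (network of a machine).** There are four *layers*, indexed by $\ell\in\mathbb Z/4\mathbb Z$. Odd layers lie on side 1 and even layers on side 2. Layer $\ell$ has rotors $(\ell,i,+)$ and $(\ell,i,-)$ for $0\le i\le D$. Layer 2 also has rotors $\gamma_0,\dots,\gamma_J$, called *gates*.

The *outputs* of layer $\ell$ are

$$o^\ell_i=\tfrac12\big(\psi_{(\ell,i,+)}-\psi_{(\ell,i,-)}\big),$$

except that for $\ell=2$ and $i\ge1$ we add $\frac43\sum_{j=1}^J(d_j)_i\,(o^2_0-2\psi_{\gamma_j})$ to this expression.

Let $\alpha^{-1}=4\sum_{j=0}^J(1+\|c_j\|_1)$. The objective is

$$E=-\sum_u\psi_u+\sum_{\ell,i,\pm}s_{(\ell+1,i,\pm)}\,(o^\ell_0\pm o^\ell_i)+\sum_{j=0}^Js_{\gamma_j}o^1_0+\sum_{j=0}^J\beta_j\varphi_j,$$

where

$$\varphi_j=\alpha\Big(\sum_{i=1}^D(c_j)_i\,o^0_i-\frac{o^0_0}2\Big)-\psi_{\gamma_j}.$$

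Let $h_*=c_*/(3+\|x^{(0)}\|_\infty)^3$, where $c_*>0$ is a small rational depending only on the machine. With the convention $x^{(0)}_0=1$, the rotors $(0,i,\pm)$ and $(3,i,\pm)$ have seeds $h_*(1\pm x^{(0)}_i)$. All other seeds are zero.

**Key idea.** One pulse travels around the four layers. A pulse of amplitude $h$ stores a vector $y$ in the slopes $h(1\pm y_i)$, and the outputs are then about $h^2y_i$. Each move squares the amplitude but nearly preserves $y$. In each round, the switches test $y$ and record the results in the stiffnesses of the gates. The gates then add the vectors $d_j$ and reset the switches. The amplitude decays so quickly that the errors are summable over an infinite run.

Side 1 is updated at odd times $t$, and side 2 at even times.

**Lemma 3.6.** *For a suitable $c_*$, there is a constant $C_*\ge1$, depending only on the machine, with the following property. Suppose that at time $t_0\in\{-1,0\}$, every slope on the side just updated is within $(h_*/2)^3/C_*$ of its seed. If $t_0=-1$, suppose also that every $\beta_j$ is $0$. Then all later updates are regular, and $\varphi_0$ is first positive in the update at time $4T(w)+1$.*

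*Proof.* Constants in $O(\cdot)$ depend only on the machine. By the form of $E$, the stiffness of a rotor in layer $\ell$ is $1$ plus the following terms:

- a fixed linear form in the variables $s_u$ of layer $\ell+1$;
- the term $\beta_j$, if the rotor is the gate $\gamma_j$;
- if $\ell=0$, a linear form in the $\beta_j$ of absolute value at most $1/4$.

Its drive is a fixed linear form in the variables $\psi_u$ of layer $\ell-1$. A rotor of slope $v$ has

$$\psi=1-(1+v^2)^{-1/2}=v^2/2+O(v^4),\qquad 0\le\psi\le v^2/2 .$$

Choose an integer $C_*\ge1$ so that every drive has absolute value at most $C_*/2$ times the largest squared slope in the preceding layer.

Let $Y_t=3+\|x^{(0)}\|_\infty+(t+1)\sum_j\|d_j\|_\infty$. Then

$$\sum_{t\ge-1}2^{-t}h_*Y_t^3=O(c_*). \tag{3}$$

We prove by induction that at each time $t\ge t_0$ there are $0<h_t\le2^{-t}h_*$ and $y^t\in\mathbb R^D$ with the following properties, where $y^t_0=1$.

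- **(a)** The slope of $(t,i,\pm)$ is within $h_t^2$ of $h_t(1\pm y^t_i)$. If $t\equiv2\pmod 4$, the slope of $\gamma_j$ is within $h_t^2$ of $h_t/(1+\beta_j)$.
- **(b)** Every slope in layer $t+2$ has absolute value at most $(h_t/2)^3/C_*$.
- **(c)** If $t=4\nu+1$, then $\beta_j=\mathbb 1[\langle c_j,x^{(\nu)}\rangle>\frac12]$ for all $j$. If $t\equiv3\pmod4$, then $\beta_j=0$ for all $j$.
- **(d)** For $\nu=\lfloor(t+1)/4\rfloor$, we have $\|y^t-x^{(\nu)}\|_\infty=O\big(\sum_{t_0\le t'<t}h_{t'}Y_{t'}^2\big)$.

These hold at $t_0$ with $h_{t_0}=h_*$ and $y^{t_0}=x^{(0)}$. Assume they hold through time $t$, and write $h,y,Y$ for $h_t,y^t,Y_t$. By (3), both $hY^3$ and the distance in (d) are $O(c_*)$. For small $c_*$, this gives $1+|y_i|\le Y$ for all $i$.

*Outputs.* By (a),

$$\tfrac12\big(\psi_{(t,i,+)}-\psi_{(t,i,-)}\big)=h^2y_i+O(h^3Y+h^4Y^4)=h^2y_i+O(h^3Y).$$

If $t\equiv2\pmod 4$, then $\psi_{\gamma_j}=h^2/(2(1+\beta_j)^2)+O(h^3)$. Checking both values of $\beta_j$ gives

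$$\tfrac43(o_0^2-2\psi_{\gamma_j})=h^2\beta_j+O(h^3Y).$$

Define $h_{t+1}=o^t_0$ and $y^{t+1}_i=o^t_i/o^t_0$. Then

$$h^2/2\le h_{t+1}\le2h^2\le h/2,$$

$$y^{t+1}=y+\mathbb 1[t\equiv2\ (\mathrm{mod}\ 4)]\sum_{j=1}^J\beta_jd_j+O(hY^2).$$

If $t\equiv2\pmod4$, the switches still have the values given by (c) at time $t-1$. This proves (d) at time $t+1$.

*Layer $t+1$.* The drive of $(t+1,i,\pm)$ is exactly $h_{t+1}(1\pm y^{t+1}_i)$. If this is layer 2, the drive of each gate is exactly $h_{t+1}$.

By (b), the stiffness is $1+O(h^3)$, or $1+\beta_j+O(h^3)$ for a gate. For layer 0 we have also used (c), which says that all $\beta_j$ vanish. Each slope therefore differs from its target in (a) by $O(h_{t+1}Yh^3)$. This is at most $h_{t+1}^2$ for small $c_*$.

*Layer $t+3$.* Every stiffness is at least $3/4-O(hY)\ge1/2$. By (b) and the choice of $C_*$, the new slopes have absolute value at most

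$$C_*\Big(\frac{(h/2)^3}{C_*}\Big)^2=\frac{(h^2/4)^3}{C_*}\le\frac{(h_{t+1}/2)^3}{C_*}.$$

This is (b) at time $t+1$.

*Switches and alarm.* If $t=4\nu$, then (b) applies to the gates, and

$$\varphi_j=\alpha h^2\big(\langle c_j,x^{(\nu)}\rangle-\tfrac12+O(c_*)\big).$$

Since $\langle c_j,x^{(\nu)}\rangle$ is an integer, $\varphi_j$ is nonzero and has the required sign. If $t\equiv2\pmod4$, then (b) applies to layer 0, and

$$\varphi_j=O(h^6)-\psi_{\gamma_j}\le-h^2/8+O(h^3)<0 .$$

This proves (c) and completes the induction. The same estimates show that each update is regular. The claim about $\varphi_0$ follows from (c) and Lemma 2.1. ∎

### 3.4 Proofs of Theorem 1.2 and Corollary 1.3

*Proof of Theorem 1.2.* Apply Definition 3.1 to the network of Definition 3.5. Output the tensor $Z\mathcal X$ and the number $\Delta=Z^2K$. The network depends on $w$ only through its seeds, so the shape and rank are fixed.

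By Lemma 3.3, HOSVD starts the network as in Lemma 3.6 with $t_0=0$. ST-HOSVD starts it with $t_0=-1$ and performs the update at time $0$. In both cases the initial state is high.

As long as the state is high, sweep $k$ performs the updates at times $2k-1$ and $2k$. By Lemmas 3.3 and 3.6, the state is high through sweep $2T(w)$ and low after sweep $2T(w)+1$, and all dominant subspaces up to then are unique. Lemma 3.4 gives the error bounds. Later sweeps cannot increase the error. ∎

*Proof of Corollary 1.3.* Use a machine whose halting problem is undecidable, and let $\mathcal X_w$ be the tensor for input $w$.

If $k(\mathcal X_w)>2T(w)$ for every halting input, then running the machine for $k(\mathcal X_w)$ steps would decide halting. Hence some halting input has $k(\mathcal X_w)\le2T(w)$. For this input,

$$\mathrm{err}_{k(\mathcal X_w)}\ge N\Delta,\qquad\Delta\le L(\mathcal X_w,\mathbf r)\le\mathrm{err}_\infty\le(1+\varepsilon)\Delta .$$

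This proves the first part.

An algorithm as in the second part would return at most $c(1+\varepsilon)\Delta<N\Delta$ on halting inputs, and at least $N\Delta$ on all others. It would therefore decide halting. ∎

## 4 Extensions to Random Starts and Perturbed Tensors

### 4.1 Random Initialization

A random subspace of small codimension nearly contains any fixed vector. After padding the tensor with anchors, the first sweep from a random start therefore behaves like ST-HOSVD.

*Proof of Theorem 1.4.* Use the tensor $\mathcal X^\circ$ for the network of Definition 3.5, without the extra anchors $e_\tau$ in modes $n<N$. Keep the same values of $I_n-R_n$ for $n<N$, and set $R_N=I_N$. Then $P_N=I$ throughout.

Define high and low states using only the modes $n<N$. The proofs of Lemmas 3.2–3.4 apply to these modes unchanged, except that a high state now has error at least $(N-1)K$.

Since $P_N=I$, distinct slices have no cross terms in (1), whatever the other projectors are. Also, an off-diagonal entry of $H$ only joins basis tensors whose factors, in each mode, are equal or lie in the same rotor cell. So in *every* state, $M_n$ is block diagonal for $n<N$, and it is diagonal outside the rotor cells.

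Call the basis vectors of $V_m$ other than $p_1,\dots,p_Q$ *essential*. Suppose the initial state satisfies

$$\|(I-P_m)v\|^2\le\eta\qquad\text{for all essential }v\text{ and all }2\le m<N. \tag{4}$$

Then $|\langle v,(I-P_m)v'\rangle|\le\eta$ for all essential $v,v'$. For small $\eta$, all anchor eigenvalues in the first sweep are at least $4(1-\eta)^N\ge3$.

The other blocks of $M_1$ are polynomials in the essential entries $\langle v,P_mv'\rangle$, and these polynomials do not depend on $Q$. At the identity state there is a strict eigenvalue gap, by Lemma 3.3. So for sufficiently small $\eta$, the first update gives a structured $P_1$ that keeps $A_1$, has all switches equal to $0$, and has all slopes within $(h_*/2)^3/C_*$ of their seeds.

We also require $\omega(1-\eta)^N>1$. A suitable rational $\eta$ is independent of $Q$. It can be computed from $w$, because these requirements are first-order statements over the reals.

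Next consider mode $2\le n<N$ in the first sweep. The blocks for the cells, the starter, and the $b_\kappa$ are those of Lemma 3.2 multiplied by the common factor

$$\prod_{n<m<N}\langle p,P_mp\rangle\in(0,1].$$

The eigenvalues on the $a_\kappa$ are at least $\omega(1-\eta)^N>1$. Hence the update keeps $A_n$, and for $n=2$ it performs the exact network update. After one sweep, the state is high and the network is at time $0$. The proof of Theorem 1.2 now applies with a delay of one sweep.

It remains to bound the probability that (4) fails. The codimension $c=I_m-R_m$ does not depend on $Q$. The quantity $\|(I-P_m)v\|^2$ is distributed as the sum of $c$ squared coordinates of a uniform unit vector $u\in\mathbb R^{I_m}$. The spherical cap bound $\Pr[|u_1|>t]\le2e^{-I_mt^2/2}$ (Ball, 1997) gives

$$\Pr\big[\|(I-P_m)v\|^2>\eta\big]\le2c\,e^{-Q\eta/(2c)} .$$

The number of essential vectors is also independent of $Q$. By a union bound, some $Q=O(q)$ makes the failure probability at most $2^{-q}$, with a constant depending on $w$. Scaling by $Z$ completes the proof. ∎

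For a machine that never halts, this gives tensors on which, with high probability, the best of $2^{q/2}$ random restarts has ratio at least $(N-1)/(1+\varepsilon)$, however long each one runs.

### 4.2 Perturbed Tensors

We use a chain of rotor pairs. Each pair contracts toward zero until its predecessor becomes large, and then begins to grow. The longer it has contracted, the longer it takes to recover.

**Definition 4.1 (chain network).** Let $\ell=36q+1$. Side 1 has rotors $u_1,\dots,u_\ell$ and the alarm, but no switches. Side 2 has rotors $v_1,\dots,v_\ell$. Every seed is $1/200$. With the convention $s_{v_0}=1$, the objective is

$$E=\sum_{i=1}^\ell\Big(-\psi_{u_i}-\psi_{v_i}+0.95\,s_{u_i}s_{v_i}+0.8\,\psi_{u_i}s_{v_{i-1}}\Big)+\frac{\beta_0}2\Big(\psi_{v_\ell}-\frac1{10}\Big).$$

*Proof of Theorem 1.5.* Let $\mathcal X$ be the tensor of this network. Its dimensions and norm, and the numbers $K$, $1/\delta$, and $Z$, are bounded by $\mathrm{poly}(q)$. We analyze $\mathcal X$, and the integer tensor of the theorem is $Z\mathcal X$. Put

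$$\xi=\frac{\delta}{1000K},\qquad\rho=\frac{\xi}{3\|\mathcal X\|_{\mathrm F}^2}.$$

In any fixed state, the perturbation changes the error by at most $\xi$ and each Gram matrix by at most $\xi$ in operator norm. The block structure in Lemma 3.2 depends only on the positions of the nonzero entries, so it persists.

*The state stays structured.* The unperturbed HOSVD has eigenvalue gaps of at least $\delta/K$. Hence the perturbed HOSVD returns a high state. Its rotor fields are within $\xi/\delta\le0.001$ of the seed fields, so initially $0<s_{v_i}\le0.01$ for all $i$.

In any structured state, the alarm has a value in $[0,1]$ and the unperturbed stiffnesses are at least $0.2$. Each perturbed rotor block therefore has one eigenvalue above $\lambda+\xi$ and one below $\lambda-\xi$. The $K$ eigenvalues on the $b_\kappa$ lie in $[\lambda-\xi,\lambda+\xi]$.

It follows that at most $R_n$ eigenvalues exceed $\lambda+\xi$, and at least $R_n$ are at least $\lambda-\xi$. Every dominant subspace thus contains the anchors and the top eigenvector of each cell. It is orthogonal to the starter and to the other eigenvector of each cell. So the new projector is structured, however ties are broken.

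If a sweep starts in a high state with $s_{v_\ell}\le0.01$ and $s_{v_\ell}\ge0$, then $\varphi_0\le-0.01$. By Lemma 3.2, the state stays high and all gaps are at least $\delta/(200K)$.

If a sweep starts in any structured state with $s_{v_\ell}\ge1/2$, then $\varphi_0\ge0.01$. Mode 1 then keeps $B_1$, the other modes follow, and the state becomes low.

*The perturbed updates.* In (2), all contributions to a given entry of $H$ have the same sign. The perturbation therefore multiplies each entry of $H$ by a number in $[(1-\rho)^2,(1+\rho)^2]$.

The drive of a rotor is the off-diagonal entry of its block divided by $\delta$. Its stiffness is the difference of the diagonal entries divided by $2\delta$. Writing $\bar a$ for a number within $0.001$ of $a$, possibly different at each occurrence, we obtain

$$f_{u_i}=\overline{0.95}\,s_{v_i},\qquad g_{u_i}=\bar1-0.8\,s_{v_{i-1}},$$

$$f_{v_i}=\overline{0.95}\,s_{u_i}+\overline{0.8}\,\psi_{u_{i+1}},\qquad g_{v_i}=\bar1-\tfrac12\beta_0\,\mathbb 1[i=\ell],$$

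where $\psi_{u_{\ell+1}}=0$. An update sets $s=f/\sqrt{f^2+g^2}$. In particular, all sines stay positive, $s\le f/g$, and $\psi\le s^2$.

*The error eventually drops.* We show by induction on $i$ that $s_{v_i}\ge1/2$ in all sufficiently late sweeps. This holds for $i=0$. Once $s_{v_{i-1}}\ge1/2$, a sweep replaces $y=s_{v_i}^{-2}$ by at most

$$1+\Big(\frac{1.001}{0.949}\Big)^2\Big(1+\Big(\frac{0.601}{0.949}\Big)^2y\Big)\le2.12+0.45\,y .$$

The right side is a contraction with fixed point less than $4$, which proves the claim. Taking $i=\ell$, the state eventually becomes low.

*The drop takes exponentially long.* Let $m_i(k)=\max_{j\ge i}s_{v_j}$ after $k$ sweeps. Let $T_i$ be the first $k$ with $m_i(k)>0.01$. Then $1\le T_1\le\cdots\le T_\ell<\infty$, and the state is high through sweep $T_\ell$.

Fix $i\ge2$, and consider sweep $k$ with $m=m_i(k-1)$. In every case, the new sines satisfy $s_{u_j}\le0.951m/0.199\le5m$ for $j\ge i$. Hence

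$$m_i(k)\le\frac{(0.951+0.801)\,5m}{0.499}\le20\,m .$$

If $k\le T_{i-1}$, then $\beta_0=0$, $m\le0.01$, and $g_{u_j}\ge0.991$ for $j\ge i$. In this case $s_{u_j}\le0.96m$, and

$$m_i(k)\le\frac{0.951\cdot0.96\,m+0.801\,(0.96\,m)^2}{0.999}\le0.93\,m .$$

Combining the two estimates gives

$$0.01<m_i(T_i)\le0.01\cdot0.93^{T_{i-1}}\cdot20^{T_i-T_{i-1}} .$$

Thus $T_i\ge1.02\,T_{i-1}$, and $T_\ell\ge1.02^{36q}\ge2^q$.

By Lemma 3.4 and the perturbation bound,

$$\mathrm{err}_{2^q}\ge NK-\xi,\qquad K-\xi\le L(\widetilde{\mathcal X},\mathbf r)\le\mathrm{err}_\infty\le(1+\varepsilon)K+\xi .$$

Since $\xi\le\varepsilon/1000$, this proves the theorem with $2\varepsilon$ in place of $\varepsilon$. Running the construction with $\varepsilon/2$ finishes the proof. ∎

## 5 Conclusion

Fahrbach and Ghadiri (2025) showed that HOOI can remain a factor of almost $N$ from the optimum forever. We have shown that it is undecidable whether a given run will do so, even when the only alternative is convergence to a nearly optimal error. In the worst case, the error of the HOSVD is already the best computable estimate of the limiting error of HOOI.

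One natural question remains open. Theorem 1.5 allows noise only on the nonzero entries, and dense noise would destroy the very small signals that our constructions use. If independent Gaussian noise of inverse-polynomial size is added to every entry, does HOOI come within a factor $1+\varepsilon$ of its limiting error after polynomially many sweeps, with high probability?

## A Appendix

### A.1 Proof of Lemma 2.1

Represent a configuration by the two counter values $n_1,n_2$ and one coordinate $q_i\in\{0,1\}$ for each instruction. Exactly one $q_i$ equals $1$, namely that of the current instruction. Each branch of an instruction then adds a fixed integer vector to the configuration.

For an increment instruction $i$, use the test $q_i>1/2$ with the vector of that instruction.

For an instruction $i$ that tests counter $a$, let $d^+$ and $d^0$ be the vectors of its positive and zero branches. Use the test $q_i>1/2$ with vector $d^+$, and the test $q_i-n_a>1/2$ with vector $d^0-d^+$. The second test succeeds exactly when instruction $i$ is current and $n_a=0$, so the total added is correct in both cases.

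Finally, let $\langle c_0,x\rangle$ be the sum of the $q_i$ over the halting instructions. ∎
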